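# EXACT SUM-OF-SQUARES CERTIFICATES ON SURFACES WITH A NONCONSTANT BOUNDED POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a regular basic closed subset of a normal real affine surface, and suppose that its algebra $B(K)$ of bounded polynomials is not $\mathbb R$. We assume that the constraints, if there are any, are bounded on $K$ and satisfy a transversality condition. We give necessary and sufficient conditions, in terms of the map to $\operatorname{Spec}B(K)$, for every polynomial nonnegative on $K$ to lie in the preordering of the constraints. The theorem contains Scheiderer's theorem on nonsingular compact surfaces and Marshall's strip theorem, and it answers a question of Scheiderer and Wenzel on cylinders. On every planar logarithmic polyhedron, it shows that the preordering version of Lasserre's hierarchy is exact at a finite step for each objective that is bounded below.

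*Key words and phrases.* Sum of squares, Nichtnegativstellensatz, bounded polynomials, rational singularities.

## 1. Introduction

Let $V$ be an affine variety over $\mathbb R$ and let $g_1,\dots,g_m\in\mathbb R[V]$, where $m=0$ is allowed. Put
$$K=\{p\in V(\mathbb R)\mid g_1(p)\ge0,\dots,g_m(p)\ge0\}.$$
The preordering $T$ consists of the finite sums of terms $g^ew^2$, with $w\in\mathbb R[V]$, $e\in\{0,1\}^m$ and $g^e=\prod g_i^{e_i}$. Lasserre's method [8] bounds $\inf_Kf$ from below by searching for certificates $f-\lambda\in T$. For compact $K$, the bounds converge by Schmüdgen's theorem [20]. The best possible situation is that $T$ is *saturated*, meaning that it contains every polynomial nonnegative on $K$. Then every finite infimum is reached at a finite step.

Du and Ho [4] treat certain unbounded sets through the algebra $B(K)$ of bounded polynomials. When $B(K)$ is the algebra of a unimodular cone and a density condition holds, a monomial change of variables reduces the minimization of a bounded objective to a compact problem. We show that, on surfaces, the general form of this change of variables,
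$$\Phi:V\longrightarrow Y=\operatorname{Spec}B(K),$$
governs exact certificates for unbounded objectives as well.

Dimension two is the critical one. If $\dim K\ge3$, then $T$ is never saturated [15], while the curves on which every nonnegative polynomial is a sum of squares have been classified [16], [12]. For surfaces, Scheiderer [17] settled the nonsingular compact case and derived some noncompact examples from it. Marshall [10] proved saturation for the strip, and Nguyen and Powers [11] treated related strips and half-strips. Scheiderer and Wenzel [18] asked about cylinders over nonsingular compact curves. They settled the case of the circle, and the case of polynomials with finitely many zeros. Fernando [5] solved the local analytic problem for surface germs in $\mathbb R^3$. To our knowledge, no general criterion was available for noncompact surfaces.

We assume that $V$ is a normal surface, $K$ is regular, $B(K)\ne\mathbb R$, and the $g_i$ are bounded on $K$ and transversal; see (A1)–(A3) below. Put $\widetilde K=\{q\in Y(\mathbb R)\mid g_i(q)\ge0\text{ for all }i\}$. Theorem 3.1 says that $T$ is saturated if and only if:

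1. $\Phi(K)$ is dense in $\widetilde K$;
2. the general fibre of $\Phi$ has genus zero if $\dim Y=1$, and the singularities of $Y$ in $\widetilde K$ are rational if $\dim Y=2$;
3. certain multiplication maps are surjective.

If $Y$ is a curve or has only rational singularities, the third condition can be replaced by an integrality condition on intersection numbers. It involves only curves that do not meet the closure of $K$. The theorem does not cover the case $B(K)=\mathbb R$ or general unbounded constraints, and we give no degree bounds.

The proof uses several earlier ideas. We combine Lipman's theory of rational singularities [9] with the extreme-ray method of Blekherman, Smith and Velasco [2]. The patching over a compact base is related to [14], [10] and [19]. For the converse we iterate Hilbert's perturbation of a sum of squares, which gives a real counterpart of a theorem of Cutkosky [3].

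Section 2 constructs models of $\Phi$ and proves a relative Positivstellensatz. Section 3 contains the classification and its applications.

## 2. The bounded algebra and its models

Curves are reduced and irreducible over $\mathbb R$, and intersection numbers are degrees over $\mathbb R$. If $E$ is a space of sections of a line bundle $L$, then $E^2$ is the span of their products. A section of $L^2$ has a well-defined sign at each real point.

From now on, $V$ is an irreducible normal affine surface, and we assume:

**(A1)** $K$ is nonempty, and it is the closure of the set of nonsingular real points at which all $g_i$ are positive.

**(A2)** The algebra $B=B(K)$ is different from $\mathbb R$ and contains every $g_i$.

By [13, Theorem 5.12], the bounded algebra of a regular semi-algebraic subset of a normal affine surface is finitely generated. It is also integrally closed in $\mathbb R[V]$. Hence $Y=\operatorname{Spec}B$ is a normal curve or surface, and $\Phi(K)$ is relatively compact in $Y(\mathbb R)$.

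### 2.1. Models

A *completion* is a nonsingular surface $X$ that contains a resolution of $V$ as a dense open subset, together with a projective morphism $\pi:X\to Y$ extending $\Phi$. Completions exist by resolution of singularities.

The surfaces $X$ and $V$ share an open subset $X^\circ$ with finite complement in $V$. A *boundary curve* is a curve on $X$ that is not the strict transform of a curve on $V$. Thus $\mathbb R[V]$ consists of the rational functions with poles only along boundary curves. Put
$$S=\{p\in X(\mathbb R)\mid g_i(p)\ge0\text{ for all }i\}.$$
Our last assumption, which is empty for $m=0$, is the following.

**(A3)** On some completion, each divisor $Z_i=\operatorname{div}(g_i)$ is reduced, nonsingular and contains no boundary curve. Moreover, at each point of $S$, the differentials of the $g_i$ that vanish there are linearly independent.

For such a completion, $S$ is a manifold with corners in which $K\cap X^\circ$ is dense. Since $\pi$ is proper, $S$ is compact and $\pi(S)=\overline{\Phi(K)}$. It follows that $H^0(X,\mathcal O_X)=B$. So $\pi$ has connected fibres, and it is birational if $\dim Y=2$.

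A curve is *vertical* if it lies in a fibre. We use two standard facts.

- A finite set of vertical curves has negative definite intersection matrix, unless $\dim Y=1$ and the set contains all components of some fibre.
- If a real divisor $\Xi$ is supported on a negative definite set $\Sigma$, then
$$\Xi\cdot C\le0\ \text{ for all }C\in\Sigma\quad\Longrightarrow\quad\Xi\ge0.\tag{1}$$

The finitely many fibres along which $\pi$ is not smooth are called *special*. They do not meet any $Z_i$. This is clear if $\dim Y=1$, since $Z_i$ is then a nonsingular sum of fibres. If $\dim Y=2$, a vertical component $C$ of the nonsingular divisor $Z_i$ would satisfy $C^2=Z_i\cdot C=0$, which is impossible.

**Definition 2.1.** *A curve on $X$ is **visible** if it meets $S$ in an infinite set. It is **hidden** if it lies in a special fibre and does not meet $S$. A **model** is a completion satisfying (A3) in which every component of a special fibre is visible or hidden.*

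To obtain a model, blow up real points of the special fibres over $\widetilde K$ until their components are nonsingular at all real points. The blow-up of a model at a real point where all $g_i$ are positive is again a model.

Let $C$ be visible and not contained in any $Z_i$. Then $C$ has an arc in the interior of $S$. Hence a nonzero rational function that is nonnegative on $K$ has even order along $C$, and
$$|h|\le|h'|\ \text{ on }K\quad\Longrightarrow\quad\operatorname{ord}_Ch\ge\operatorname{ord}_Ch'.\tag{2}$$

Fix a model $X$. Let $\Sigma_0$ be the set of hidden boundary curves, and let $U$ be the complement of their union. Then $S\subset U$, so $H^0(U,\mathcal O)=B$.

**Lemma 2.1.** *Every boundary curve is visible or hidden, and $\Sigma_0$ is negative definite.*

*Proof.* Suppose that a nonvertical boundary curve $H$ is not visible. For large $k$ we have $\pi_*\mathcal O(kH)\ne\mathcal O_Y$. So there is a rational function $h$ whose only polar curve is $H$. Choose $b\in B$ that vanishes on the finite set $\pi(H\cap S)$ but not identically on $H$. By the Łojasiewicz inequality, $b^nh$ is bounded on $S\setminus H$ for large $n$. Thus $b^nh\in B$, although it has a pole along $H$. This is a contradiction.

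It remains to exclude, when $\dim Y=1$, a fibre that consists of boundary curves and misses $S$. If such a fibre lay over $q$, a rational function on $Y$ whose only pole is $q$ would belong to $B$. This is again impossible. □

Conversely, suppose that a projective morphism to an affine variety has been constructed with $S$ compact, and that all boundary curves are visible except for a negative definite set of vertical ones. Then (1) and (2) give $B(K)=H^0(X,\mathcal O_X)$. This is how we identify $Y$ in examples.

For a negative definite set $\Sigma$ and a divisor $D$, let $D_\Sigma$ be the unique $\mathbb Q$-divisor supported on $\Sigma$ such that $(D+D_\Sigma)\cdot C=0$ for all $C\in\Sigma$.

**Definition 2.2.** *The model satisfies the **integrality condition** if $D_\Sigma$ has integer coefficients for every divisor $D$ and every negative definite set $\Sigma$ of hidden curves containing $\Sigma_0$.*

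**Example 1.** The condition holds if there are no hidden curves. It also holds if $\Sigma_0$ is empty and all complex components of hidden curves are $(-1)$-curves, because the members of a negative definite set of $(-1)$-curves are disjoint.

**Remark 2.1.** Our assumptions hold for generic sublevel sets. Let $V$ be nonsingular, let $f_1,\dots,f_m$ be nonconstant with $m\ge1$, and put $g_i=r_i-f_i^2$. Choose a nonsingular $X_1\supset V$, with nonsingular boundary curves, on which $(f_1,\dots,f_m)$ is a projective morphism to $\mathbb A^m$.

For $r$ outside a proper algebraic set, each boundary curve meets the closure of $K$ in an empty or infinite set. The curves with empty intersection determine $B(K)$, so only finitely many algebras occur. Apply generic smoothness on one completion for each of them. We find that, for $r$ outside a proper algebraic set, either $K$ is empty or (A1)–(A3) hold.

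### 2.2. Sums of squares over a compact base

We use the following part of [9, Theorem 12.1]. Let a scheme be proper over a noetherian local ring, with fibres of dimension at most one and $H^1(\mathcal O)=0$. Then every line bundle of nonnegative degree on each curve of the closed fibre is globally generated.

**Proposition 2.1.** *Let $B'$ be a finitely generated $\mathbb R$-algebra, and let $\pi':X'\to Y'=\operatorname{Spec}B'$ be projective with fibres of dimension at most one. Let $L$ be a line bundle of nonnegative degree on every curve in a fibre. Put $E=H^0(X',L)$ and $M=H^0(X',L^2)$.*

(a) *If $R^1\pi'_*\mathcal O_{X'}$ vanishes at a closed point $q$, then $(E^2)_q=M_q$.*

(b) *Suppose that $Y'(\mathbb R)$ is compact, that $R^1\pi'_*\mathcal O_{X'}$ vanishes at every real point, and that the fibre over every real point is connected and has a real point. Then every $f\in E^2$ that is positive on $X'(\mathbb R)$ is a sum of squares of elements of $E$.*

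*Proof.* (a) Localize at $q$. Then $L$ is globally generated. Since $H^2$ vanishes for all coherent sheaves, every globally generated coherent sheaf has $H^1=0$.

Let $W\subset E_q$ be a submodule that generates $L$, with generators $w_1,\dots,w_n$. The kernel of
$$(w_1,\dots,w_n):L^{\oplus n}\longrightarrow L^2$$
is generated by the Koszul relations, which are global sections. Therefore
$$W\cdot E_q=M_q.\tag{3}$$
Taking $W=E_q$ proves (a).

(b) Fix a real point $q$, with maximal ideal $\mathfrak m$, and localize there. Consider the cone of linear forms $\phi$ on $M/\mathfrak mM$ that are nonnegative on squares. It is closed, and it is pointed by (a). We claim that each of its extreme rays is spanned by an evaluation at a real point of the fibre.

Let $\phi$ span an extreme ray, and put
$$W=\{w\in E_q\mid\phi(wE_q)=0\}\supset\mathfrak mE_q.$$
The common zero scheme $Z$ of $W$ lies in the fibre. It is nonempty by (3).

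For $p\in Z(\mathbb C)$, let $\varepsilon_p$ be the evaluation in a trivialization of $L$ at $p$. Its real and imaginary parts define quadratic forms on $E_q/W$, where the form defined by $\phi$ is positive definite. So $\phi\pm t\operatorname{Re}\varepsilon_p$ and $\phi\pm t\operatorname{Im}\varepsilon_p$ lie in the cone for small $t$. By extremality, $\varepsilon_p$ is a nonzero complex multiple of $\phi$. The quadratic form of $\phi$ therefore has rank one, that is, $\dim E_q/W=1$.

The sheaf $\mathcal I_ZL$ is generated by $W$, so it has $H^1=0$. Hence $E_q/W\to H^0(Z,L)$ is onto. Thus $L|_Z$ is trivial and $H^0(Z,\mathcal O_Z)=\mathbb R$. In particular, $Z(\mathbb C)$ is connected.

We now find a real point of $Z$. If $Z(\mathbb C)$ is a single point, that point is real. Otherwise, $Z(\mathbb C)$ is a union of components of the reduced complex fibre $F$. Since $F$ is connected and $H^1(\mathcal O_F)=0$, it is a tree of smooth rational curves.

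Mark the singular points of $F$ and one real point $p_0$. The incidence graph of components and marked points is a tree on which conjugation acts. The vertices contained in $Z$ form an invariant subtree. Its vertex nearest to $p_0$ is a marked point and is fixed by conjugation. At this real point $p$, the evaluation $\varepsilon_p$ is a positive multiple of $\phi$. This proves the claim.

Consequently $f$ is positive on every nonzero member of the cone. Its class is therefore an interior point of the cone of sums of squares in $M/\mathfrak mM=E^2/\mathfrak mE^2$. Let $w=(w_1,\dots,w_n)^{\mathsf T}$ be a vector of generators of $E$. Interior points have positive definite Gram matrices. After correcting the error, which lies in $\mathfrak mE^2$, we obtain a symmetric matrix $G_q$ over $B'$ with
$$f=w^{\mathsf T}G_qw,\qquad G_q(q)\succ0.$$

Cover $Y'(\mathbb R)$ by finitely many of the sets $\{G_q\succ0\}$. Approximate a subordinate partition of unity by elements of $B'$ whose sum is exactly $1$. The resulting combination $G$ of the $G_q$ is positive definite on $Y'(\mathbb R)$ and satisfies $f=w^{\mathsf T}Gw$.

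For small $\delta>0$, approximate the square root of $G-n\delta I$ by a symmetric matrix $Q$ over $B'$. We get $G=Q^2+n\delta I+(r_{ij})$ with $|r_{ij}|<\delta$ on $Y'(\mathbb R)$. Then
$$f=\sum_i(Qw)_i^2+\frac14\sum_{i,j}\Big((\delta+r_{ij})(w_i+w_j)^2+(\delta-r_{ij})(w_i-w_j)^2\Big).$$
By Schmüdgen's theorem [20], each $\delta\pm r_{ij}$ is a sum of squares in $B'$. □

## 3. Polynomial optimization

**Theorem 3.1.** *Assume (A1)–(A3), and let $X$ be any model. Then $T$ is saturated if and only if the following conditions hold.*

(i) *$\widetilde K=\overline{\Phi(K)}$.*

(ii) *The sheaf $R^1\pi_*\mathcal O_X$ vanishes at every point of $\widetilde K$.*

(iii) *$H^0(U,D)^2=H^0(U,2D)$ for every divisor $D$ whose sections over $U$ have no common zero in $S$.*

*If $H^1(X,\mathcal O_X)=0$, then (iii) may be replaced by the integrality condition.*

For $\dim Y=2$, condition (ii) says that the singular points of $Y$ in $\widetilde K$ are rational. For $\dim Y=1$, the set $\widetilde K$ is infinite, so (ii) forces the general fibre to have genus zero. In that case $X_{\mathbb C}$ is a blown-up ruled surface, and $H^1(X,\mathcal O_X)=0$.

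We begin with three lemmas, which give the necessity of the conditions.

**Lemma 3.1.** *Suppose that $T$ is saturated. Then (i) holds. Moreover, on every model, $H^0(U,D)^2=H^0(U,2D)$ whenever some $u\in H^0(U,2D)$ is positive on $S$. In particular, (iii) holds.*

*Proof.* Every line bundle on the quasi-affine surface $X^\circ$ is very ample. By Bertini's theorem, $\mathcal O(-D)|_{X^\circ}$ has a section whose zero divisor $\Gamma$ is a nonsingular irreducible curve through a real point where all $g_i$ are positive. Up to linear equivalence, we may therefore assume that $D+\Gamma$ is supported on boundary curves.

Let $f\in H^0(U,2D)$ be nonnegative on $S$. Then $f\in\mathbb R[V]$, so $f$ is a sum of terms $g^ew^2$. Each term is at most $f$ on $K$. Apply (2) along $\Gamma$ and along the visible boundary curves. By Lemma 2.1, each $w$ lies in $H^0(U,D)$. Hence $f\in H^0(U,D)^2$. For arbitrary $h\in H^0(U,2D)$, apply this to $u$ and to $h+cu$ with $c$ large.

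For $D=0$, the same use of (2) shows that an element of $B$ that is nonnegative on $K$ is a sum of terms $g^ew^2$ with $w\in B$. It is thus nonnegative on $\widetilde K$. Embed $Y$ in an affine space. If $q_0\in\widetilde K\setminus\overline{\Phi(K)}$, the function $\|q-q_0\|^2-\varepsilon$ contradicts this for small $\varepsilon>0$. □

**Lemma 3.2.** *Condition (iii) implies the integrality condition. It also implies that every set $\Sigma$ as in Definition 2.2 can be contracted, giving a normal surface $X_\Sigma$, projective over $Y$, on which every divisor is Cartier.*

*Proof.* Let $A$ be very ample over $Y$, and put $P=A+A_\Sigma$. By (1), $A_\Sigma\ge0$. Thus $P$ has degree zero on the curves of $\Sigma$ and positive degree on all other vertical curves.

Choose an integer $k$ such that $D=A+k\sum_{C\in\Sigma}C\ge P$. By (1),
$$H^0(U,nD)=\{w\mid\operatorname{div}w+nP\ge0\text{ on }X\}\cup\{0\}.$$
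These sections have no common zero in $S$, since they include $H^0(X,nA)$. By (iii), $H^0(U,nD)$ is spanned by $n$-fold products from $H^0(U,D)$ whenever $n$ is a power of $2$.

Fix a closed point $p\in X$, and let $\mu_n$ be the least multiplicity at $p$ of an effective $\mathbb Q$-divisor $\operatorname{div}w+nP$. We have just seen that $\mu_n\ge n\mu_1$ for powers of $2$.

On the other hand, $P-\varepsilon A_\Sigma=(1-\varepsilon)P+\varepsilon A$ is ample over $Y$ for rational $0<\varepsilon<1$. Suitable multiples of it are globally generated, and for these $\mu_n\le n\varepsilon\operatorname{mult}_pA_\Sigma$. The sequence $\mu_n$ is subadditive, so $\mu_n/n\to0$. Hence $\mu_1=0$.

As $p$ was arbitrary, $P$ is integral and globally generated. The Stein factorization of the morphism that it defines over $Y$ contracts exactly $\Sigma$, and $P$ descends to a Cartier divisor. Both assertions follow, since very ample divisors generate the divisor class group of $X$. □

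**Lemma 3.3.** *Suppose that $T$ is saturated. Let $q\in\widetilde K$ be a point with one-dimensional fibre at which all $g_i$ are positive. Let $\Sigma$ consist of $\Sigma_0$ and the hidden curves over $q$. Then $X_\Sigma$ is nonsingular along the fibre over $q$, and $(R^1\pi_*\mathcal O_X)_q=0$.*

*Proof.* By (i), the fibre has a visible component. So $\Sigma$ is negative definite, and Lemma 3.2 applies. All components of the fibre of $X_\Sigma$ over $q$ are visible.

Consider surfaces $X'$ obtained from $X_\Sigma$ by successively blowing up points of $S$ over $q$. The same blow-ups of $X$ give a model. By normality, the sections of a line bundle on $X'$ are the sections of its pullback to the open set $U$ of that model. Hence Lemma 3.1 applies to line bundles on $X'$.

Call a line bundle $L$ on $X'$ *good* if $H^1(X',L)=0$ and its base locus is a finite subset of the fibre over $q$.

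*Step 1: good line bundles are globally generated.* Choose a section of $L$ whose zero divisor $\Gamma$ contains no component of the fibre. Then $\Gamma$ contains the base locus and is finite over a neighbourhood of $q$. The sequence
$$0\to L\to L^2\to L^2|_\Gamma\to0$$
shows that sections of $L^2$ take arbitrary values on the base locus. Choose $h\in H^0(L^2)$ that is nonzero at every base point and positive at the real ones.

If the sections $w_j$ generate $H^0(L)$, then $\sum w_j^2+\varepsilon h$ is positive on the compact set $S$ for small $\varepsilon>0$. Lemma 3.1 gives $h\in H^0(L)^2$. So $h$ vanishes on the base locus, which must be empty.

*Step 2: descent.* Let $L$ be good, and let $Z$ be an effective divisor supported on the fibre. We prove that $H^1(\mathcal O_Z)=0$ by induction on $L\cdot Z$.

If $L\cdot Z=0$, Step 1 shows that $L|_Z$ is trivial. Then $H^1(\mathcal O_Z)$ is a quotient of $H^1(L)=0$.

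Otherwise, take a component $C$ of $Z$ with $L\cdot C>0$. Let $\psi$ be the morphism defined by generators of $H^0(L)$. For general $p\in C\cap S$, the map $\psi|_C$ is unramified at $p$, and no component of the fibre is contracted to $\psi(p)$. Let $\beta$ be the blow-up of $p$, with exceptional curve $E_p$, and put
$$L'=\beta^*L(-E_p),\qquad Z'=\beta^*Z-E_p.$$
Since $L$ is generated at $p$, we have $H^1(L')=0$. The bundle $L'$ is generated away from the fibre. By the choice of $p$, no component of the fibre lies in its base locus. So $L'$ is good, and $L'\cdot Z'=L\cdot Z-1$.

Finally, $H^1(\mathcal O_Z)$ is the cokernel of $H^1(\mathcal O(-Z))\to H^1(\mathcal O)$. Since $R\beta_*\mathcal O(E_p)=R\beta_*\mathcal O=\mathcal O$, we get $H^1(\mathcal O_Z)\cong H^1(\mathcal O_{Z'})=0$.

*Step 3: conclusion.* A sufficiently ample line bundle on $X_\Sigma$ is good. By Step 2 and the theorem on formal functions, the first higher direct image of $\mathcal O_{X_\Sigma}$ vanishes at $q$.

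Each component of the fibre is visible, hence geometrically integral, and it has arithmetic genus zero. It is therefore nonsingular. Since it is also Cartier, $X_\Sigma$ is nonsingular along it. Near the fibre, $X\to X_\Sigma$ is thus a composition of blow-ups of a nonsingular surface. These do not change the higher direct image. □

*Proof of Theorem 3.1.* The lemmas show that saturation implies (i), (ii), (iii) and the integrality condition.

Conversely, assume (i), (ii) and the integrality condition. Assume also that either $H^1(X,\mathcal O_X)=0$ or (iii) holds. By Lemma 3.2, this covers both forms of the theorem. Let $0\ne f\in\mathbb R[V]$ be nonnegative on $K$.

*Step 1: visible curves.* Choose a divisor $D_0$ supported on boundary curves with $\operatorname{div}f+2D_0\ge0$. Subtract visible curves from $D_0$ for as long as this inequality persists, and call the result $D_1$. Every visible component of
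$$N_1=\operatorname{div}f+2D_1\ge0$$
has multiplicity one, and therefore lies in some $Z_i$.

*Step 2: hidden curves.* We follow Bauer's construction of the Zariski decomposition [1]. Consider the real divisors $\Xi$ supported on hidden curves such that

- the coefficients of $\Xi$ outside $\Sigma_0$ are nonpositive;
- $N_1+2\Xi\ge0$;
- $(D_1+\Xi)\cdot C\ge0$ for every hidden $C$.

One such divisor is $-\tfrac12$ times the hidden part of $N_1$. By (1), the part of any such $\Xi$ on $\Sigma_0$ is at most $(D_1)_{\Sigma_0}$. So these divisors form a nonempty compact set. Choose $\Xi$ with the largest sum of coefficients.

Let $\Sigma$ consist of $\Sigma_0$ and the curves with negative coefficient in $\Xi$. For $C\in\Sigma$ we have $(D_1+\Xi)\cdot C=0$, since otherwise we could add $\varepsilon C$ to $\Xi$. If $\dim Y=1$, then $\Sigma$ contains no whole fibre, since otherwise we could add a small multiple of that fibre. Thus $\Sigma$ is negative definite and $\Xi=(D_1)_\Sigma$, which is integral.

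Put $D=D_1+\Xi$. Its positive coefficients occur only on boundary curves, so
$$H^0(X,D)\subset\mathbb R[V].\tag{4}$$
Write
$$\operatorname{div}f+2D=N+C_1+\dots+C_l,$$
where $N\ge0$ has no visible component and the $C_j$ are distinct visible components of the $Z_i$.

*Step 3: removal of the real zeros.* Put
$$B'=B[s_1,\dots,s_m]/(s_1^2-g_1,\dots,s_m^2-g_m),\qquad Y'=\operatorname{Spec}B',$$
and let $\kappa:X_1=X\times_YY'\to X$ be the projection. By (i), $Y'(\mathbb R)$ is compact. By (A3), $X_1$ is nonsingular at its real points.

Each $C_j$ is a connected component of some $Z_i$. The equation $s_i=0$ near its preimage defines a Cartier divisor $C_j'$ with $2C_j'=\kappa^*C_j$. Regard $f$ as a section of the square of $\mathcal O(\kappa^*D-\sum C_j')$. This section is nonnegative at all real points. Its zero divisor is $\kappa^*N$, which has finitely many real points.

Blow up real points until the reduced strict transform of $\kappa^*N$ is nonsingular at its real points. Having only finitely many, it then has none. Call the resulting scheme $X'$. By nonnegativity, $f$ has even order along each exceptional curve. Subtracting half of these orders gives a line bundle $L$ such that $f\in H^0(X',L^2)$ is positive on $X'(\mathbb R)$.

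The degree of $L$ is nonnegative on every curve $\Gamma$ in a fibre of $X'\to Y'$. This is clear unless $f$ vanishes on $\Gamma$. In that case, $\Gamma$ maps onto a vertical component $C$ of $N$. This curve misses $S$, so $L\cdot\Gamma$ is a positive multiple of $N\cdot C$. If $C$ is hidden, then $N\cdot C=2D\cdot C\ge0$. Otherwise $\dim Y=1$ and $C$ is a whole fibre, so again $N\cdot C\ge0$.

*Step 4: we have $f\in H^0(X',L)^2$.* This can be checked locally on $Y'$. The vanishing of $R^1\pi_*\mathcal O_X$ at a point is preserved by the flat base change and by the blow-ups. If $H^1(X,\mathcal O_X)=0$, Proposition 2.1(a) therefore suffices.

Otherwise $\dim Y=2$, condition (iii) holds, and only points over some $q\notin\widetilde K$ with special fibre remain. There $L$ is the pullback of $\mathcal O(D)$. By flat base change, it is enough to show that $H^0(X,D)^2$ and $H^0(X,2D)$ agree at $q$.

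Since $D$ is orthogonal to $\Sigma_0$, (1) gives $H^0(X,nD)=H^0(U,nD)$. Using negative definiteness, add to $D$ a divisor supported on the special fibres over $\widetilde K$ so that the sum has nonnegative degree on all their components. By (ii) and Lipman's theorem, this sum is generated along $S$. Apply (iii) to it and localize at $q$, where the added divisor has no effect.

*Step 5: the certificate.* By (i), the fibres of $X'$ over real points of $Y'$ have real points, and they are connected. Proposition 2.1(b) gives $f=\sum_jw_j^2$ with
$$w_j\in H^0(X',L)\subset H^0(X_1,\kappa^*D)=\bigoplus_{e\in\{0,1\}^m}s^eH^0(X,D).$$
Write $w_j=\sum_es^ew_{j,e}$ and compare the components with $e=0$. This gives
$$f=\sum_{j,e}g^ew_{j,e}^2.$$
By (4), $f\in T$. □

Our first application answers the question of [18].

**Corollary 3.1.** *Let $C$ be a nonsingular irreducible affine curve with $C(\mathbb R)$ compact and nonempty. Every $f\in\mathbb R[C][y]$ that is nonnegative on $C(\mathbb R)\times\mathbb R$ is a sum of squares in $\mathbb R[C][y]$.*

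*Proof.* The model $C\times\mathbb P^1\to C$ satisfies (i), has $H^1(\mathcal O)=0$, and has no special fibre. □

The model $\mathbb A^1\times\mathbb P^1$ with $g_1=1-x^2$ gives Marshall's theorem in the same way. The next corollary extends Scheiderer's theorem on compact surfaces to normal ones with real singular points.

**Corollary 3.2.** *Let $V$ be an irreducible normal affine surface all of whose singular points are real. Suppose that $V(\mathbb R)$ is compact and nonempty, and that the nonsingular points are dense in it. Then every nonnegative element of $\mathbb R[V]$ is a sum of squares if and only if all singularities are rational and all exceptional curves of the minimal resolution are isomorphic to $\mathbb P^1_{\mathbb R}$.*

*Proof.* Here $Y=V$ and (i) holds. Under the stated condition, the minimal resolution is a model with $H^1(\mathcal O)=0$ and no hidden curve.

Conversely, Lemma 3.3 shows that each singularity is rational and has a resolution whose exceptional curves are all visible. This resolution dominates the minimal one. So the exceptional curves of the minimal resolution have infinitely many real points, and by rationality they have arithmetic genus zero. □

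We now turn to the sets studied in [7] and [4]. Let $F=\{f_1,\dots,f_m\}$ be a nonempty family of nonzero polynomials in $\mathbb R[x,y]$ that vanish at the origin. Let $C(F)$ be the convex cone generated by their exponents. For $r_1,\dots,r_m>0$, put $g_i=r_i-f_i$ and $K=[F\le r]$.

**Corollary 3.3.** *The preordering of $[F\le r]$ is saturated in each of the following cases.*

(a) *Every monomial with exponent in $C(F)$ is bounded on $[F\le r]$, and $r$ lies outside a proper algebraic set depending only on $F$.*

(b) *The $f_i$ are monomials $x^ay^b$ with $a$ and $b$ even, and $r$ is arbitrary.*

*Proof.* Let $\sigma$ be the dual cone of $C(F)$. It contains the positive quadrant. Choose a smooth fan with support $\sigma$ that has this quadrant as a cone. The associated toric surface $X$ contains $\mathbb A^2$, is projective over
$$Y=\operatorname{Spec}\mathbb R[C(F)\cap\mathbb Z^2],$$
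and has $H^1(X,\mathcal O_X)=0$; see [6].

The only possible special fibre lies over the origin $o$ of $Y$, where $g_i(o)=r_i>0$. Every torus-invariant curve is nonsingular and contains a real point over $o$, so it is visible. Hence $Y=\operatorname{Spec}B(K)$, and there are no hidden curves. Every real point of $Y$ lifts to a real point of $X$. So (A1) and (i) follow once we have checked (A3).

In case (a), generic smoothness gives (A3).

In case (b), the monomials with exponent in $C(F)$ are bounded, and $K$ is the closure of its intersection with the torus. The divisors $Z_i$ are nonzero level sets of characters. They are nonsingular and have no invariant component.

Discard redundant constraints; saturation for the smaller system implies saturation for the original one. The remaining constraints correspond to distinct edges of a polygon in the coordinates $\log|x|,\log|y|$. At a point of $S$ in the torus, at most two of them vanish, and their exponents are independent. At a point of an invariant curve, only constraints with exponent orthogonal to the corresponding ray can vanish, and there is at most one of these. Thus (A3) holds. □

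The boundedness hypothesis in (a) holds for $W$-asymptotic families with $C(W)=C(F)$, by [4, Proposition 2.2]. In the plane, and for generic levels, one therefore needs neither unimodularity of the cone nor boundedness of the objective.

**Corollary 3.4.** *Let $m\ge1$, let $(a_i,b_i)\in\mathbb N^2\setminus\{0\}$, and let $r_i>0$. The preordering generated by $x$, $y$ and the polynomials $r_i-x^{a_i}y^{b_i}$ is saturated.*

*Proof.* Apply Corollary 3.3(b) to $f(x^2,y^2)$, and take the part of the resulting identity that is even in both variables. □

### 3.1. Checking a set and finding the infimum

Fix generators of $\mathbb R[V]$, and let $T_d$ consist of the sums of terms $g^ew^2$ with $\deg w\le d$. Under (A1)–(A3), one can proceed as follows.

**Step 1.** Construct a model, and check (i) and (ii).

**Step 2.** If $H^1(X,\mathcal O_X)=0$, check the integrality condition. There are finitely many sets $\Sigma$. It suffices to test divisors whose intersection numbers with the hidden curves generate the lattice of all such vectors.

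**Step 3.** If these tests succeed, then for every $f$ bounded below on $K$, and every sufficiently large $d$,
$$\inf_Kf=\max\{\lambda\mid f-\lambda\in T_d\}.$$
The right side is a semidefinite program. The infimum on the left need not be attained.

**Example 2.** (i) Corollary 3.3 applies to $K=\{x^2y^2\le1\}$. With $t=xy$ and $\lambda=(3t-t^3)/2$, a certificate for the Motzkin polynomial is
$$x^4y^2+x^2y^4-3x^2y^2+1=(1-t^2)^3+t^2(x-\lambda y)^2+\tfrac14t^2y^2(1-t^2)^2\big(3+(1-t^2)\big).$$

(ii) Let $t=x+x^2y$ and $g_1=1-t^2$. Blow up $\mathbb A^1_t\times\mathbb P^1_x$ at $t=x=0$, and then at the point $x=0$, $t/x=1$. Since $y=(t/x-1)/x$, the resulting surface contains $\mathbb A^2_{x,y}$. All its boundary curves and all components of its special fibre are visible. So $T$ is saturated, and $B(K)=\mathbb R[t]$.

(iii) Nonreal fibres can decide the question. Take $g_1=1-t^2$ on each of the surfaces
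$$V_1=\{yz=1+t^2\},\qquad V_2=\{(1+t^2)z=y^2-1\}.$$
Both have $B(K)=\mathbb R[t]$ and satisfy conditions (i) and (ii) of Theorem 3.1.

For $V_1$, take the closure in $\mathbb A^1\times\mathbb P^2$ as the model. The complex components of the hidden curves are $(-1)$-curves over $t=\pm i$, and $\Sigma_0$ is empty. So $T$ is saturated.

For $V_2$, blow up $\mathbb A^1_t\times\mathbb P^1_y$ at $t^2=-1$, $y=\pm1$. The strict transform $C$ of $\{t^2=-1\}$ is a hidden boundary curve with $C^2=-4$. The section $H=\{y=\infty\}$ has $H\cdot C=2$. Thus $H_{\{C\}}=\frac12C$, and the integrality condition fails.

Explicitly, $z+2\ge1$ on $K$. In a certificate for $z+2$, every $w$ would have degree at most one in $y$ over $\mathbb R(t)$. Such elements of $\mathbb R[V_2]$ lie in $\mathbb R[t]+\mathbb R[t]y$. Since $z\notin\mathbb R[t,y]$, no certificate exists.
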